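\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\wmin}{\omega_{\min}}
\newcommand{\wmax}{\omega_{\max}}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bu}{\boldsymbol u}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
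\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Block Updates Beyond Nonexpansiveness:\\
Limits over All Activation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The block-update method of Combettes and Glaudin finds a fixed point
of $T_0\circ\sum_{i=1}^m\omega_iT_i$ when the operators are averaged.
We ask how far the averagedness constant $\alpha$ of the inner
operators can be pushed past $1$ by a good choice of the activation
rule. When the operators may vary over the iterations, as in their
main theorem, we construct for every rule and all weights an
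unbounded orbit in the plane with $\alpha=3/2$ if the outer operator
is the identity, and with $\alpha=4/3$ if the outer operators are
firmly nonexpansive. For equal weights, the exact limits over all
rules are $3(m+1)/(2m+4)$ and $(4m+2)/(3m+3)$, respectively, and
the cyclic rule attains them. Fixed operators are not subject to
this barrier. For $T_0=\Id$ and exact evaluations, a rule which
guarantees weak convergence exists if and only if
$(2\alpha-1)\max_i\omega_i<1$. It can be chosen to be periodic,
although its period is long.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, and denote its scalar product,
norm, and identity operator by $\scal{\cdot}{\cdot}$, $\|\cdot\|$,
and $\Id$. Given $\alpha\geq0$, we say that $T\colon\HH\to\HH$ is
\emph{$\alpha$-conic} if $T=(1-\alpha)\Id+\alpha N$ for some
nonexpansive operator $N$ \cite{Bart22,Baus21}. This class grows with
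$\alpha$. It reduces to $\{\Id\}$ for $\alpha=0$, to the firmly
nonexpansive operators for $\alpha=1/2$, and to the nonexpansive
operators for $\alpha=1$; its members are called averaged when
$\alpha<1$. We are concerned with the following problem, in which
the inner operators may be expansive.

\begin{problem}
\label{prob:1}
Let $m\geq2$ be an integer, set $I=\{1,\ldots,m\}$, and let
$(\omega_i)_{i\in I}$ be strictly positive numbers with sum $1$. Let
$\alpha_0\in[0,1/2]$ and $\alpha\in\left]1,+\infty\right[$, let
$T_0\colon\HH\to\HH$ be $\alpha_0$-conic, and let $(T_i)_{i\in I}$ be
$\alpha$-conic operators on $\HH$. Find a point in
$S=\Fix(T_0\circ\sum_{i\in I}\omega_iT_i)$.
\end{problem}

A typical instance arises in monotone operator splitting. There,
$T_0$ is a resolvent or the identity, and $T_i=\Id-\gamma A_i$, where
$A_i$ is $\beta$-cocoercive. Thus $\alpha=\gamma/(2\beta)$, and
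$\alpha>1$ means that the step size exceeds the classical bound
$2\beta$.

Call \emph{activation rule} any sequence $(I_n)_{n\in\NN}$ of
nonempty subsets of $I$ in which each index occurs infinitely often.
Given such a rule, $x_0\in\HH$, and $(t_{i,-1})_{i\in I}\in\HH^m$,
the method of Combettes and Glaudin \cite{Comb21} reads
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{ll}
t_{i,n}=T_{i,n}x_n+e_{i,n},&i\in I_n\\
t_{i,n}=t_{i,n-1},&i\in I\smallsetminus I_n\\
x_{n+1}=T_{0,n}\big(\sum_{i\in I}\omega_it_{i,n}\big)+e_{0,n}.&
\end{array}
\right.
\end{array}
\end{equation}
The vectors $e_{i,n}$ are errors. Let $\ell_i(n)$ be the last
iteration $k\leq n$ such that $i\in I_k$. The operators $T_{i,n}$ are
tied to the problem by the requirement that, as soon as
$I_0\cup\cdots\cup I_n=I$,
\begin{equation}
\label{e:comp}
\varnothing\neq S\subset
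\Fix\bigg(T_{0,n}\circ\sum_{i\in I}\omega_iT_{i,\ell_i(n)}\bigg).
\end{equation}
The method is \emph{autonomous} if $T_{i,n}=T_i$ for all $n$ and all
$i\in\{0\}\cup I_n$. In \cite[Theorem~3.2]{Comb21}, the operators
are averaged with constants bounded away from $1$, the errors are
summable, and the gaps between activations of each index are bounded.
It is shown there that $(x_n)_{n\in\NN}$ is bounded, and that it
converges weakly if its weak sequential cluster points are in $S$.
The latter is automatic in the autonomous case
\cite[Corollary~3.4]{Comb21}.

No value $\alpha>1$ can be admitted for all rules at once, since
$I_n\equiv I$ yields the Picard iteration. However, the rule is often
at the user's disposal, and mixing evaluations of different ages has
a damping effect. We therefore ask for the largest $\alpha$ that
\emph{some} activation rule can tolerate in \eqref{e:alg}. Set
$\wmin=\min_{i\in I}\omega_i$, $\wmax=\max_{i\in I}\omega_i$, and
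\begin{equation}
\label{e:thr}
\kappa=\frac{\alpha_0}{1-\alpha_0},\qquad
\alpha^\star=1+\bigg(\kappa+\frac{2+4\wmin}{1-\wmin}\bigg)^{-1},
\qquad
\alpha^\dagger=1+\bigg(\kappa+\frac{2\wmax}{1-\wmax}\bigg)^{-1}.
\end{equation}
The answers differ sharply for the two results of \cite{Comb21} just
quoted.
\begin{itemize}[itemsep=2pt]
\item
\emph{Varying operators.} If $\alpha>\alpha^\star$, every activation
rule admits an unbounded orbit in $\RR^2$, with linear operators and
no errors (Theorem~\ref{t:1}). For all $m$ and all weights,
$\alpha^\star<3/2$ if $\alpha_0=0$ and $\alpha^\star<4/3$ if
$\alpha_0=1/2$. For equal weights the bound is exact, since the cyclic
rule tolerates every $\alpha\leq\alpha^\star$ (Theorem~\ref{t:2}).
\item
\emph{Autonomous case, without errors.} If $\alpha<\alpha^\dagger$,
a periodic rule with one index per iteration guarantees weak
convergence on every solvable instance. If $\alpha_0=0$, no rule
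does so for $\alpha\geq\alpha^\dagger$ (Theorem~\ref{t:3}). For equal
weights and $\alpha_0=0$, the limit is $\alpha^\dagger=(m+1)/2$.
\end{itemize}
We do not determine the exact limit for varying operators with unequal
weights, nor in the autonomous case with $\alpha_0>0$. The results
concern convergence, and we make no claim about its speed.

For gradient steps, \eqref{e:alg} is related to the Finito/MISO method
\cite{Defa14,Mair15}. The analyses of deterministic rules known to us
\cite{Comb21,Huan21,Mish20,Mokh18} all keep $\gamma\leq2\beta$. Steps
of order $m\beta$ are available for convex minimization with
$T_0=\Id$ under independent random sampling \cite{Qian19}.
Theorem~\ref{t:3} reaches this order with a deterministic rule, for
general cocoercive operators, and with the optimal constant. In a
different direction, steps $\gamma<4\beta$ are possible in the
forward-backward method with full activation if an under-relaxation
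step is added \cite{Bart22,Gise21}. Here the iteration \eqref{e:alg}
is left unchanged. We are not aware of an earlier obstruction like
that of Theorem~\ref{t:1}, which is valid for all rules and uniform
in $m$.

Our main tool is a change of time attached to an activation rule. It
is introduced in Section~\ref{sec:2}, and it is a cumulative form of
Kolmogorov's absolute probability sequences for nonhomogeneous Markov
chains \cite{Blac45,Kolm36}. In Section~\ref{sec:3}, we use it to
build the divergent orbits. The matching result for the cyclic rule
is obtained by a frequency-domain argument in the tradition of the
circle criterion \cite{Less16,Zame66}. In Section~\ref{sec:4}, we
design rules under which \eqref{e:alg} imitates a hierarchy of
Peaceman--Rachford iterations \cite{Lion79}. Section~\ref{sec:5} is
devoted to applications.

\medskip\noindent
{\bfseries Notation.}
See \cite{Livre1} for background. We set $q=1-1/\alpha$ and, for
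$G\subset I$, $\omega_G=\sum_{i\in G}\omega_i$. The imaginary unit is
$\ii$ and $\sinc\theta=(\sin\theta)/\theta$. By expanding squares, one
sees that $T$ is $\alpha$-conic (for any $\alpha>0$) if and only if
all the differences $y=x-x'$ and $u=Tx-Tx'$ satisfy the equivalent
inequalities
\begin{equation}
\label{e:conic}
\begin{gathered}
\|u\|^2\leq\|y\|^2+q\|y-u\|^2,\qquad
2\alpha\scal{y}{y-u}\geq\|y-u\|^2,\\
\scal{u-y}{u+(2\alpha-1)y}\leq0.
\end{gathered}
\end{equation}
For $\alpha\geq1$, such an operator is $(2\alpha-1)$-Lipschitzian. A
\emph{word} $W$ is a finite sequence in $I$, and $W^r$ is the
concatenation of $r$ copies of $W$. If the blocks of a rule are
singletons, we write $I_n=\{i(n)\}$. The \emph{cyclic rule} repeats
the word $12\cdots m$ indefinitely.

\section{Activation clocks}
\label{sec:2}

Given an activation rule, let
$\nu_i(n)=\min\{k>n\mid i\in I_k\}$ be the next activation of $i$
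after iteration $n$. We measure time so that the mean remaining
lifetime of the stored evaluations is always $1$.

\begin{definition}
\label{d:1}
A \emph{clock} for $(I_n)_{n\in\NN}$ is a strictly increasing real
sequence $(s_n)_{n\in\NN}$ such that $s_0=0$ and
\begin{equation}
\label{e:clock}
(\forall n\in\NN)\quad\sum_{i\in I}\omega_is_{\nu_i(n)}=s_n+1.
\end{equation}
We set $c_{i,n}=s_{\nu_i(n)}-s_n$ and, for $n\geq1$,
$p_n=s_n-s_{n-1}$.
\end{definition}

\begin{proposition}
\label{p:1}
Every activation rule has a clock, and every clock has the following
properties:
\begin{enumerate}
\item
\label{p:1i}
For every $n\in\NN$, $\sum_{i\in I}\omega_ic_{i,n}=1$. In particular,
$c_{i,n}\leq1/\wmin$.
\item
\label{p:1ii}
For every $n\geq1$, $p_n=\sum_{i\in I_n}\omega_ic_{i,n}$. In
particular, $\wmin c_{i,n}\leq p_n\leq1$ for $i\in I_n$.
\item
\label{p:1iii}
$p_n\geq\wmin$ for infinitely many $n$. In particular,
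$s_n\to+\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given $N\geq1$, set $r^N_n=0$ for $n\geq N$, and define
$r_n^N=\sum_{i\in I}\omega_ir^N_{\nu_i(n)}-1$ for $n=N-1,\ldots,0$.
We have $r^N_{N-1}=-1$ and $n+1\leq\nu_i(n)\leq\nu_i(n+1)$. Hence, by
downward induction, $r^N_n\leq r^N_{n+1}\leq r^N_n+1$ for every $n$.
A diagonal extraction from $(r^N_n-r^N_0)_{n\in\NN}$, as
$N\to+\infty$, now gives a nondecreasing solution to \eqref{e:clock}
with $s_0=0$. We prove \ref{p:1i}--\ref{p:1iii} for any such solution,
and then check that it is strictly increasing.

\ref{p:1i}: This is \eqref{e:clock}.

\ref{p:1ii}: Subtract \eqref{e:clock} at $n-1$ from \eqref{e:clock} at
$n$, and note that $\nu_i(n-1)$ equals $n$ if $i\in I_n$, and
$\nu_i(n)$ otherwise.

\ref{p:1iii}: Let $N\geq1$ and take $n\geq N$ such that
$I_N\cup\cdots\cup I_n=I$. By \ref{p:1i}, $c_{i,n}\geq1$ for some $i$.
Then $k=\ell_i(n)\geq N$ and $\nu_i(k)=\nu_i(n)$, whence
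$p_k\geq\wmin c_{i,k}\geq\wmin c_{i,n}\geq\wmin$.

Finally, $I_n\neq\varnothing$ and $c_{i,n}\geq p_{n+1}$, so
\ref{p:1ii} gives $p_n\geq\wmin p_{n+1}$. In view of \ref{p:1iii}, no
$p_n$ can vanish.
\end{proof}

The next identity will produce both the divergent orbits of
Section~\ref{sec:3} and the Lyapunov function of Section~\ref{sec:4}.

\begin{lemma}
\label{l:1}
Let $(t_{i,n})$ be generated by \eqref{e:alg}, let $(s_n)_{n\in\NN}$
be a clock, and let $f$ be a locally integrable real function on
$\left[0,+\infty\right[$ (complex values are allowed if $\HH=\CC$).
Set $\Lambda_n=\sum_{i\in I}\omega_i
\big(\int_{s_n}^{s_{\nu_i(n)}}f\big)t_{i,n}$. Then, for every
$n\geq1$,
\begin{equation}
\label{e:cons}
\Lambda_n-\Lambda_{n-1}=
\sum_{i\in I_n}\omega_i\bigg(\int_{s_n}^{s_{\nu_i(n)}}f\bigg)t_{i,n}
-\bigg(\int_{s_{n-1}}^{s_n}f\bigg)\sum_{i\in I}\omega_it_{i,n-1}.
\end{equation}
\end{lemma}
\begin{proof}
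Split each integral in $\Lambda_{n-1}$ at $s_n$. The parts to the left
of $s_n$ give the last term of \eqref{e:cons}. The part to the right
vanishes if $i\in I_n$. If $i\notin I_n$, it gives the $i$th term of
$\Lambda_n$, since $\nu_i(n-1)=\nu_i(n)$ and $t_{i,n-1}=t_{i,n}$.
\end{proof}

\begin{example}
\label{ex:1}
For equal weights, $s_n=2n/(m+1)$ is a clock for the cyclic rule.
The numbers $(c_{i,n})_{i\in I}$ are then proportional to a
permutation of $(1,\ldots,m)$. These are the weights of the
order-dependent norm used in \cite{Huan21}.
\end{example}

When two groups of indices are activated in long alternating phases,
the clock advances mostly at the end of each phase.

\begin{example}
\label{ex:2}
Let $W_1$ and $W_2$ be nonempty words whose sets of letters partition
$I$, let $r\geq1$, and consider the rule which repeats $W_1^rW_2^r$
indefinitely. A \emph{phase} is the set of iterations $a<n\leq b$
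occupied by one of these factors $W_1^r$ or $W_2^r$. We disregard the
first phase, so that $a\geq0$. Given a phase, let $G$ be the set of
its letters, $w=\omega_G$, and $h=(b-a)/r$. The following hold, where
$o(1)\to0$ as $r\to+\infty$, uniformly with respect to the phase and
to the clock:
\begin{enumerate}
\item
\label{ex:2i}
$s_{a+jh}-s_a\leq w^{r-j}/\wmin$ for $0\leq j\leq r$.
\item
\label{ex:2ii}
$c_{i,a}=o(1)$ if $i\in G$, and $c_{i,a}=1/(1-w)+o(1)$ if $i\notin G$.
\item
\label{ex:2iii}
If $i\in G$, then
$\sum_{a<n\leq b,\;i(n)=i}p_n=\omega_i/(w(1-w))+o(1)$.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:2i}: Let $n=a+jh$ with $0\leq j<r$. Then $\nu_i(n)=\nu_i(a)$
if $i\notin G$, and $\nu_i(n)\leq n+h$ if $i\in G$. Hence
\eqref{e:clock} yields
$s_n-s_a=\sum_{i\in G}\omega_i(s_{\nu_i(n)}-s_{\nu_i(a)})
\leq w(s_{n+h}-s_a)$. It remains to note that
$s_b-s_a\leq c_{i,a}\leq1/\wmin$ for any $i\notin G$.

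\ref{ex:2ii}: If $i\in G$, then $c_{i,a}\leq s_{a+h}-s_a=o(1)$. The
same fact for the next phase gives $c_{i,b}=o(1)$ for $i\notin G$, and
hence $c_{i,a}=s_b-s_a+o(1)$ for $i\notin G$. By
Proposition~\ref{p:1}\ref{p:1i}, $s_b-s_a=1/(1-w)+o(1)$.

\ref{ex:2iii}: By Proposition~\ref{p:1}\ref{p:1ii}, the sum telescopes
to $\omega_i(s_{\nu_i(b)}-s_{\nu_i(a)})
=\omega_i(c_{i,b}+s_b-s_a-c_{i,a})$. Applying \ref{ex:2ii} to the next
phase gives $c_{i,b}=1/w+o(1)$, and the claim follows.
\end{proof}

\section{Solving Problem~\ref{prob:1} with varying operators}
\label{sec:3}

The operators in \eqref{e:alg} will be subject to the following
conditions.

\begin{assumption}
\label{a:1}
For every $n\in\NN$, $T_{0,n}$ is $\alpha_0$-conic and the operators
$(T_{i,n})_{i\in I_n}$ are $\alpha$-conic. Moreover, \eqref{e:comp}
holds whenever $I_0\cup\cdots\cup I_n=I$.
\end{assumption}

In this section, we set
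\begin{equation}
\label{e:sigma}
\sigma=\frac{1-\wmin}{3(1+\wmin)},\quad\text{so that}\quad
\alpha\leq\alpha^\star\;\;\Leftrightarrow\;\;
\kappa+\frac1\sigma\leq\frac1q.
\end{equation}
Our first main result places no restriction on the sizes of the blocks
or on the gaps between activations.

\begin{theorem}
\label{t:1}
Let $m$, $(\omega_i)_{i\in I}$, $\alpha_0$, and $\alpha$ be as in
Problem~\ref{prob:1}, suppose that $\alpha>\alpha^\star$, and let
$(I_n)_{n\in\NN}$ be any activation rule. Then there exist an instance
of Problem~\ref{prob:1} in $\RR^2$ with $S=\{0\}$, linear operators
$(T_{i,n})$ satisfying Assumption~\ref{a:1}, and starting points for
which the sequence $(x_n)_{n\in\NN}$ generated by \eqref{e:alg}
without errors is unbounded.
\end{theorem}
\begin{proof}
Identify $\RR^2$ with $\CC$, and take $T_0=\Id$ and $T_i=0$ for
$i\in I$. Each $T_{i,n}$ will be the multiplication by a complex
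number $\zeta_{i,n}$, so that \eqref{e:comp} holds. Multiplication by
$\zeta$ is $\alpha$-conic if and only if
\begin{equation}
\Psi(\zeta)=|\zeta|^2-1-q|\zeta-1|^2\leq0.
\end{equation}
It is $\alpha_0$-conic if and only if
$|\zeta-(1-\alpha_0)|\leq\alpha_0$. For $\zeta\neq0$, this means that
$1/\zeta$ lies in
\begin{equation}
\Omega=\big\{v\in\CC\;\big|\;
(1-2\alpha_0)|v|^2-2(1-\alpha_0)\re v+1\leq0\big\}.
\end{equation}
The set $\Omega$ is convex since $\alpha_0\leq1/2$, and
$0\notin\Omega$. Fix a clock. We shall choose a function $f$ which
tends to $0$, and multipliers for which the quantity $\Lambda_n$ of
Lemma~\ref{l:1} is a nonzero constant.

\emph{Step 1: A slow rotation.}
By Proposition~\ref{p:1}, if $n\geq1$ and $i\in I_n$, then
$(p_n,c_{i,n})$ lies in
$\Delta=\{(p,c)\in\RR^2\mid0<\wmin c\leq p\leq1\}$. Let
$\theta\in\left]0,\wmin\right]$ and set $g(s)=e^{-\ii\theta s}$. Given
$(p,c)\in\Delta$, set $\phi=\theta(p+c)/2$, and note that
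$\theta p\leq1$, $\theta c\leq1$, and $\phi\leq\theta/\wmin$. The mean
of $g$ over $[s,s+c]$ divided by its mean over $[s-p,s]$ is
\begin{equation}
R(p,c)=e^{-\ii\phi}\,\frac{\sinc(\theta c/2)}{\sinc(\theta p/2)}.
\end{equation}
Set also
$\eta(p,c)=1-\alpha_0+\alpha_0\exp(-\ii\sigma\phi/(1-\alpha_0))$.
Since $\sigma\phi/(1-\alpha_0)<1$, we have $\eta\neq0$ and hence
$1/\eta\in\Omega$. Taylor's formula gives, with remainders which are
uniform on $\Delta$,
\begin{equation}
\log R=-\ii\phi-\frac{c-p}{3(c+p)}\frac{\phi^2}{2}+O(\phi^3),\qquad
\log\eta=-\ii\kappa\sigma\phi-\kappa\sigma^2\frac{\phi^2}{2}
+O(\phi^3).
\end{equation}
The inequality $p\geq\wmin c$ implies that
$(c-p)/(3(c+p))\leq\sigma$. Therefore $\xi=1/(\eta R)$ satisfies
\begin{equation}
\Psi(\xi)\leq(1+\kappa\sigma)\big(\sigma-q(1+\kappa\sigma)\big)\phi^2
+O(\phi^3).
\end{equation}
By \eqref{e:sigma}, the coefficient of $\phi^2$ is strictly negative.
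We can thus fix $\theta$ and $\delta>0$ such that
\begin{equation}
\label{e:slack}
(\forall(p,c)\in\Delta)\quad
\Psi\big(\xi(p,c)\big)\leq-\delta(p+c)^2
\quad\text{and}\quad|\xi(p,c)|\leq2.
\end{equation}

\emph{Step 2: A decaying amplitude.}
The margin in \eqref{e:slack} degenerates on short intervals, so we
let the amplitude drop only inside long ones. By
Proposition~\ref{p:1}\ref{p:1iii}, there exist integers
$1\leq n_1<n_2<\cdots$ such that $p_{n_k}\geq\wmin$ and such that the
midpoints $\tau_k=(s_{n_k-1}+s_{n_k})/2$ satisfy
$\tau_{k+1}-\tau_k>1+1/\wmin$. Let $\rho\in\left]0,1\right[$ and set
\begin{equation}
f(s)=\rho^{\operatorname{card}\{k\mid\tau_k\leq s\}}g(s).
\end{equation}
Let $n\geq1$ and $i\in I_n$. The argument of $f$ varies by at most $1$
on each of the intervals $[s_n,s_{\nu_i(n)}]$ and $[s_{n-1},s_n]$, so
its means over them are nonzero. Let $R_{i,n}$ be the first mean
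divided by the second, and set
\begin{equation}
\eta_{i,n}=\eta(p_n,c_{i,n})\quad\text{and}\quad
\zeta_{i,n}=\frac{1}{\eta_{i,n}R_{i,n}}.
\end{equation}
The interval $J=[s_{n-1},s_{\nu_i(n)}]$ has length
$p_n+c_{i,n}\leq1+1/\wmin$, so it contains at most one point $\tau_k$.
If it contains none, then $\zeta_{i,n}=\xi(p_n,c_{i,n})$ and
$\Psi(\zeta_{i,n})\leq0$.

Suppose that $\tau_k\in J$. The endpoints of $J$ are values of the
clock, so $J\supset[s_{n_k-1},s_{n_k}]$, and \eqref{e:slack} gives
$\Psi(\xi(p_n,c_{i,n}))\leq-\delta\wmin^2$. Furthermore,
$|\rho^{1-k}f-g|\leq1-\rho$ on $J$, while the two means of $g$ have
modulus at least $\sinc(1/2)$. Hence
$\zeta_{i,n}-\xi(p_n,c_{i,n})\to0$ as $\rho\uparrow1$, uniformly in
$(i,n)$. We can therefore fix $\rho$ so that
$\Psi(\zeta_{i,n})\leq0$ for all $n\geq1$ and all $i\in I_n$.

\emph{Step 3: Conservation.}
For every $n\geq1$, define $\zeta_{0,n-1}$ by
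\begin{equation}
\frac{1}{\zeta_{0,n-1}}=
\sum_{i\in I_n}\frac{\omega_ic_{i,n}}{p_n}\frac{1}{\eta_{i,n}}.
\end{equation}
By Proposition~\ref{p:1}\ref{p:1ii}, the right-hand side is a convex
combination of points in $\Omega$. Thus $T_{0,n-1}$ is well defined
and $\alpha_0$-conic. Moreover,
\begin{equation}
\zeta_{0,n-1}\sum_{i\in I_n}\omega_i\zeta_{i,n}
\int_{s_n}^{s_{\nu_i(n)}}f
=\zeta_{0,n-1}\sum_{i\in I_n}\frac{\omega_ic_{i,n}}{p_n}
\zeta_{i,n}R_{i,n}\int_{s_{n-1}}^{s_n}f
=\int_{s_{n-1}}^{s_n}f.
\end{equation}
Since
$t_{i,n}=\zeta_{i,n}\zeta_{0,n-1}\sum_{j\in I}\omega_jt_{j,n-1}$ for
$i\in I_n$, Lemma~\ref{l:1} yields $\Lambda_n=\Lambda_{n-1}$.

Now set $\zeta_{i,0}=1$ for $i\in I_0$, $x_0=1$, and $t_{i,-1}=1$ for
$i\in I$. Then $\Lambda_0=\sum_{i\in I}\omega_i\int_0^{c_{i,0}}f$ is
nonzero, because $\re f>0$ on $[0,1/\wmin]$. On the other hand, $|f|$
is nonincreasing, so Proposition~\ref{p:1}\ref{p:1i} gives
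\begin{equation}
0<|\Lambda_0|=|\Lambda_n|\leq|f(s_n)|\max_{i\in I}|t_{i,n}|.
\end{equation}
As $f(s_n)\to0$, we obtain $\max_{i\in I}|t_{i,n}|\to+\infty$. Since
$|t_{i,n}|\leq(2\alpha-1)|x_{\ell_i(n)}|$ for $n$ large,
$(x_n)_{n\in\NN}$ is unbounded.
\end{proof}

\begin{remark}
\label{r:1}
The construction admits two variants.
\begin{enumerate}
\item
\label{r:1i}
Each $T_{i,n}$ is evaluated at a single point $y$, and its
nonexpansive part $N$ is the multiplication by some $u$ with
$|u|\leq1$. Replace $N$ by $v\mapsto(uy/\overline y)\overline v$ if
$y\neq0$, and by $\Id$ if $y=0$. The orbit is unchanged and the
operators become self-adjoint on $\RR^2$. Thus Theorem~\ref{t:1}
remains true when the inner operators are gradient steps on convex
quadratic functions and the outer ones are proximity operators.
\item
\label{r:1ii}
In the setting of Example~\ref{ex:1}, take
$f(s)=e^{-\varepsilon s}g(s)$ with $\varepsilon>0$ small. The inner
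multipliers then have a common value $\zeta$ with $\Psi(\zeta)\leq0$,
and the outer ones are constant as well. Use $\zeta$ at iteration $0$
too, and start from $x_0=1/\zeta$. This shows that, for equal weights
and $\alpha>\alpha^\star$, the cyclic rule fails even in the
autonomous case.
\end{enumerate}
\end{remark}

To show that Theorem~\ref{t:1} is sharp, we need two lemmas. The first
item below is a form of the composition rule of
\cite[Proposition~2.5]{Bart22}.

\begin{lemma}
\label{l:2}
Let $T_0$ be $\alpha_0$-conic, let $T$ be $\alpha$-conic, and let $z$
and $z'$ be in $\HH$. Set $v=z-z'$, $y=T_0z-T_0z'$, and
$u=T(T_0z)-T(T_0z')$.
\begin{enumerate}
\item
\label{l:2i}
If $\tau>0$ and $\kappa+1/\tau\leq1/q$, then
$\|u\|^2\leq\|v\|^2+\tau\|u-v\|^2$.
\item
\label{l:2ii}
$\|y-v\|^2\leq\alpha^2(\|v\|^2-\|u\|^2)+\alpha^3\|u-v\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:2i}: If $\alpha_0=0$, then $y=v$ and $q\leq\tau$, so
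\eqref{e:conic} applies. Otherwise, \eqref{e:conic} gives
$\|u\|^2\leq\|v\|^2-\kappa^{-1}\|y-v\|^2+q\|u-y\|^2$. By
Cauchy--Schwarz,
$\|u-y\|^2\leq(\kappa+1/\tau)(\kappa^{-1}\|y-v\|^2+\tau\|u-v\|^2)$,
and the claim follows.

\ref{l:2ii}: Since $T_0$ is firmly nonexpansive,
$\|u\|^2\leq\|v\|^2-\|y-v\|^2+q\|u-y\|^2$. Now use
$\|u-y\|^2\leq(1+1/\alpha)\|y-v\|^2+(1+\alpha)\|u-v\|^2$, together
with $q(1+1/\alpha)=1-1/\alpha^2$ and $q(1+\alpha)\leq\alpha$.
\end{proof}

\begin{lemma}
\label{l:3}
Suppose that $\wmin=1/m$ and set $M(z)=m^{-1}\sum_{k=1}^mz^k$. There
exist $\delta>0$ and a real polynomial $P$ of degree at most $m$ such
that, for every $z\in\CC$ with $|z|=1$,
\begin{equation}
\label{e:trig}
1-|M(z)|^2-\sigma|1-M(z)|^2=|P(z)|^2\geq\delta|1-z|^4.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi(\theta)$ be the left-hand side at $z=e^{\ii\theta}$. We
have $1-|M|^2=4m^{-2}\sum_{k=1}^m(m-k)\sin^2(k\theta/2)$ and
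$1-\re M=2m^{-1}\sum_{k=1}^m\sin^2(k\theta/2)$. Hence
\begin{equation}
\varphi(\theta)=(1+\sigma)(1-|M|^2)-2\sigma(1-\re M)
=\frac{4}{m^2}\sum_{k=1}^mb_k\frac{\sin^2(k\theta/2)}{k^2},
\end{equation}
where $b_k=(m-(1+\sigma)k)k^2$. Since $1+\sigma=(4m+2)/(3m+3)$, we
have $\sum_{k=1}^mb_k=0$. In addition, $b_1>0>b_m$ and the signs
change only once. Consequently, $\sum_{k=1}^mb_kh_k>0$ whenever
$h_1>\cdots>h_m$.

Taking $h_k=\sin^2(k\theta/2)/k^2$ shows that $\varphi(\theta)>0$ for
$0<|\theta|\leq2\pi/m$, since $\sinc^2$ is strictly decreasing on
$[0,\pi]$. Taking $h_k=-k^2$ shows that
$\varphi(\theta)/\theta^4\to-\sum_{k=1}^mb_kk^2/(12m^2)>0$ as
$\theta\to0$. If $2\pi/m\leq|\theta|\leq\pi$, then
$|M|\leq1/(m\sin(\pi/m))\leq1/2$, and therefore
$\varphi(\theta)\geq3/4-9\sigma/4>0$. This gives $\delta$. Finally, by
the Fej\'er--Riesz theorem \cite[Lemma~6.1.3]{Daub92}, a nonnegative
cosine polynomial of degree $m$ is the squared modulus on the unit
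circle of a real polynomial of degree $m$. This gives $P$.
\end{proof}

\begin{theorem}
\label{t:2}
In Problem~\ref{prob:1}, suppose that $\omega_i\equiv1/m$ and
$\alpha\leq\alpha^\star$. Let $(x_n)_{n\in\NN}$ be generated by
\eqref{e:alg} with the cyclic rule, under Assumption~\ref{a:1} and the
condition $\sum_{n\in\NN}(\|e_{0,n}\|+\|e_{i(n),n}\|)<+\infty$. Let
$x\in S$. Then:
\begin{enumerate}
\item
\label{t:2i}
$(\|x_n-x\|)_{n\in\NN}$ converges and $x_{n+1}-x_n\to0$.
\item
\label{t:2ii}
$(\Id-T_{i(n),n})x_n-(\Id-T_{i(n),n})x\to0$.
\item
\label{t:2iii}
$x_n-T_{0,n}(\sum_{i\in I}\omega_iT_{i,\ell_i(n)}x_n)\to0$.
\item
\label{t:2iv}
If the weak sequential cluster points of $(x_n)_{n\in\NN}$ lie in $S$,
then it converges weakly to a point in $S$. This is always so in the
autonomous case.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $u_n=t_{i(n),n}-T_{i(n),n}x$ for $n\geq0$, and $u_n=0$ for $n<0$.
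Given a real polynomial $Q=\sum_kQ_kz^k$, write
$(Qu)_n=\sum_kQ_ku_{n-k}$. With $M$ and $P$ as in Lemma~\ref{l:3}, set
\begin{equation}
v_n=(Mu)_n\quad\text{and}\quad
d_n=\|u_n\|^2-\|v_n\|^2-\sigma\|u_n-v_n\|^2.
\end{equation}
Let $n\geq m$. Then $v_n=z-z'$, where
$z=\sum_{i\in I}\omega_it_{i,n-1}$ and
$z'=\sum_{i\in I}\omega_iT_{i,\ell_i(n-1)}x$, and \eqref{e:comp} gives
$T_{0,n-1}z'=x$. Set $\widetilde y_n=T_{0,n-1}z-x$ and
$\widetilde u_n=T_{i(n),n}(T_{0,n-1}z)-T_{i(n),n}x$. Then
$\|\widetilde u_n\|\leq(2\alpha-1)\|v_n\|$ and
\begin{equation}
\label{e:err}
\|x_n-x-\widetilde y_n\|+\|u_n-\widetilde u_n\|\leq\varepsilon_n,
\quad\text{where}\quad
\varepsilon_n=2\alpha\|e_{0,n-1}\|+\|e_{i(n),n}\|.
\end{equation}
By \eqref{e:sigma} and Lemma~\ref{l:2}\ref{l:2i},
$\|\widetilde u_n\|^2\leq\|v_n\|^2+\sigma\|\widetilde u_n-v_n\|^2$.
Hence there is a constant $C$ such that
\begin{equation}
\label{e:dn}
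(\forall n\geq m)\quad d_n\leq C\varepsilon_n(1+\|v_n\|).
\end{equation}

Next, let $N\geq m$, and let $u^N$ be obtained from $u$ by replacing
the terms of index greater than $N$ by $0$. Apply Parseval's identity
and \eqref{e:trig} to $u^N$, coordinatewise in an orthonormal basis of
the span of its terms. We get
\begin{equation}
\label{e:pars}
\sum_{n=0}^Nd_n=\sum_{n=0}^N\|(Pu)_n\|^2+V_N
\geq\delta\sum_{n=0}^N\|u_n-2u_{n-1}+u_{n-2}\|^2,
\end{equation}
where
\begin{equation}
\label{e:VN}
V_N=\sum_{n=N+1}^{N+m}
\Big((1+\sigma)\|(Mu^N)_n\|^2+\|(Pu^N)_n\|^2\Big)\geq\|v_{N+1}\|^2.
\end{equation}
It follows from \eqref{e:dn}--\eqref{e:VN} that
$\|v_{N+1}\|^2\leq C'(1+\max_{n\leq N}\|v_n\|)$, with $C'$ independent
of $N$. Thus $(v_n)$ is bounded, and so is $(u_n)$. The series
$\sum d_n$ has nonnegative partial sums and summable positive parts,
so it converges. In view of \eqref{e:pars}, $(V_N)$ converges and
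$u_n-2u_{n-1}+u_{n-2}\to0$.

For every fixed $k\geq1$, the last fact gives
$k(u_{n+1}-u_n)-(u_{n+k}-u_n)\to0$. Therefore
$\varlimsup\|u_{n+1}-u_n\|\leq2\sup_n\|u_n\|/k$. Hence
$u_{n+1}-u_n\to0$ and $u_n-v_n\to0$. Now $V_N$ is a fixed quadratic
form in $(u_{N-m+1},\ldots,u_N)$, whose value at $(y,\ldots,y)$ is
$\chi\|y\|^2$ for some $\chi\geq1$. Thus $V_N-\chi\|u_N\|^2\to0$, and
$(\|u_n\|)$ converges. Finally, Lemma~\ref{l:2}\ref{l:2ii} and
\eqref{e:err} give $\widetilde y_n-v_n\to0$, and then
\begin{equation}
\label{e:xu}
x_n-x-u_n\to0.
\end{equation}

\ref{t:2i}--\ref{t:2ii}: These follow from \eqref{e:xu} and the above
properties of $(u_n)$.

\ref{t:2iii}: The norm of this vector is at most
\[
\|x_n-x_{n+1}\|+\|e_{0,n}\|+\sum_{i\in I}\omega_i
\big((2\alpha-1)\|x_{\ell_i(n)}-x_n\|+\|e_{i,\ell_i(n)}\|\big),
\]
which tends to $0$ by \ref{t:2i}.

\ref{t:2iv}: The first claim follows from \ref{t:2i} and Opial's lemma
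\cite[Lemma~2.47]{Livre1}. In the autonomous case, \ref{t:2iii} reads
$x_n-Tx_n\to0$, where $T=T_0\circ\sum_{i\in I}\omega_iT_i$. A convex
combination of $\alpha$-conic operators is $\alpha$-conic. In
addition, a composition of two conic operators is conic when the
product of their constants is less than $1$
\cite[Proposition~2.5]{Bart22}, and here $\alpha_0\alpha<3/4$. So
$\Id-T$ is a positive multiple of $\Id-N$ with $N$ nonexpansive. By
the demiclosedness principle \cite[Corollary~4.28]{Livre1}, the weak
sequential cluster points lie in $S$.
\end{proof}

\section{Solving Problem~\ref{prob:1} in the autonomous case}
\label{sec:4}

When the operators are fixed, activating the same group of indices
many times solves an implicit equation. We use this to go past
$\alpha^\star$. Until Theorem~\ref{t:3}, we assume that
\begin{equation}
\label{e:stand}
T_0=\Id\quad\text{and}\quad L\wmax<1,\quad\text{where}\quad
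L=2\alpha-1.
\end{equation}
A constant or a word is called \emph{universal} if it depends only on
$\alpha$, the weights, and the subsets of $I$ under consideration. The
letter $C$ denotes universal constants.

We equip $\HH^m$ with the norm $\|\bt\|=\max_{i\in I}\|t_i\|$ and set
$\overline\bt=\sum_{i\in I}\omega_it_i$. Let $U_i$ be the map which
replaces the $i$th component of $\bt$ by $T_i\overline\bt$. It is
$L$-Lipschitzian. For a word $W=i_1\cdots i_k$, set
$U_W=U_{i_k}\circ\cdots\circ U_{i_1}$. With singleton blocks and no
errors, the autonomous method satisfies
\begin{equation}
\label{e:aut}
(\forall n\geq1)\quad x_n=\overline\bt_{n-1}\quad\text{and}\quad
\bt_n=U_{i(n)}\bt_{n-1}.
\end{equation}

Let $G$ be a nonempty proper subset of $I$ and set $w=\omega_G$. The
operator $T_G=w^{-1}\sum_{i\in G}\omega_iT_i$ is $\alpha$-conic, so
$\Id-T_G$ is cocoercive and hence maximally monotone. By Minty's
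theorem, for every $v\in\HH$, the equation
\begin{equation}
y=v+wT_Gy,\quad\text{i.e.,}\quad(1-w)y+w(\Id-T_G)y=v,
\end{equation}
has a unique solution $y=Y_Gv$, and $Y_G$ is $1/(1-w)$-Lipschitzian.
Define $E_G\bt$ by replacing $t_i$ by $T_iy$ for every $i\in G$, where
$y=Y_G(\sum_{i\notin G}\omega_it_i)$. Then $E_G$ is $C$-Lipschitzian,
$\overline{E_G\bt}=y$, and $E_G\bt$ depends only on
$(t_i)_{i\notin G}$. Moreover, $E_G\bt$ is fixed by $U_i$ for
$i\in G$, and by $E_{G'}$ for $\varnothing\neq G'\subset G$.

\begin{lemma}
\label{l:4}
Let $G$ be a nonempty proper subset of $I$ and set $w=\omega_G$. Then
$\Phi_G=wT_G\circ Y_G$ is Lipschitzian with constant
\begin{equation}
\lambda(w)=\max\bigg\{\frac{w}{1-w},\frac{wL}{1+wL}\bigg\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $v$ be the difference of two points and let $d$ be the difference
of their images under $\Phi_G$. The corresponding differences for
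$Y_G$ and $T_G\circ Y_G$ are $v+d$ and $d/w$. The last inequality in
\eqref{e:conic} becomes
\[
\Big\langle d-\frac{w}{1-w}v\;\Big|\;d+\frac{wL}{1+wL}v\Big\rangle
\leq0.
\]
Thus $d$ lies in the ball having as a diameter the segment from
$-wLv/(1+wL)$ to $wv/(1-w)$, and hence $\|d\|\leq\lambda(w)\|v\|$.
\end{proof}

Every $G\subset I$ with at least two elements has a partition into
nonempty sets $G_1$ and $G_2$ such that
\begin{equation}
\label{e:bal}
0\leq\omega_{G_2}-\omega_{G_1}\leq\wmax.
\end{equation}
To obtain one, assign the elements successively to the currently
lighter part.

\begin{proposition}
\label{p:2}
Suppose that \eqref{e:stand} holds and let $G$ be a nonempty proper
subset of $I$. Then there exists a universal word $W_G$, whose set of
letters is $G$, such that
\begin{equation}
\label{e:word}
(\forall r\in\NN)(\forall\bt\in\HH^m)\quad
\|U_{W_G}^r\bt-E_G\bt\|\leq2^{-r}\|\bt-E_G\bt\|.
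\end{equation}
\end{proposition}
\begin{proof}
Since $E_G\circ U_i=E_G$ for $i\in G$, it suffices to treat $r=1$. We
argue by induction on the cardinality of $G$. If $G=\{i\}$, then $U_i$
acts on the $i$th component as a contraction with constant
$L\omega_i<1$, and a long enough repetition of the letter $i$ will do.

Otherwise, split $G$ as in \eqref{e:bal} and set $w_j=\omega_{G_j}$.
Let us check that $\mu=\lambda(w_1)\lambda(w_2)<1$. Since
$w_1+w_2<1$, we have $w_1<1/2$ and $\lambda(w_1)<1$. If $w_2\leq1/2$,
then $\lambda(w_2)\leq1$ and we are done. If $w_2>1/2$, then
$\lambda(w_2)=w_2/(1-w_2)$, and $\mu<1$ amounts to
\begin{equation}
w_1w_2<(1-w_1)(1-w_2)\quad\text{and}\quad w_1L(2w_2-1)<1-w_2.
\end{equation}
The first inequality is $w_1+w_2<1$. The second follows from it and
from $L(2w_2-1)\leq L(w_2-w_1)\leq L\wmax<1$.

Now fix $\bt$, and set $\bt^*=E_G\bt$ and
$v=\sum_{i\notin G}\omega_it_i$. The map $E=E_{G_2}\circ E_{G_1}$
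fixes $\bt^*$ and leaves the components outside $G$ unchanged. It
transforms $d=\sum_{i\in G_2}\omega_it_i$ into
$\Phi_{G_2}(v+\Phi_{G_1}(v+d))$, and the components of its output in
$G$ are $C$-Lipschitzian functions of $d$. By Lemma~\ref{l:4},
$\|E^k\bt-\bt^*\|\leq C\mu^{k-1}\|\bt-\bt^*\|$ for every $k\geq1$. Fix
a universal $k$ such that $C\mu^{k-1}\leq1/4$.

For $j\in\{1,2\}$ and $l\geq1$, set $F_j=U_{W_{G_j}}^l$. Since
$E_{G_j}$ is $C$-Lipschitzian and fixes $\bt^*$, the induction
hypothesis gives, for every $\bu\in\HH^m$,
\begin{equation}
\|F_j\bu-E_{G_j}\bu\|\leq C2^{-l}\|\bu-\bt^*\|\quad\text{and}\quad
\|F_j\bu-\bt^*\|\leq C\|\bu-\bt^*\|.
\end{equation}
Replace the $2k$ factors of $E^k$ by the corresponding maps $F_j$, one
at a time and in the order in which they are applied. Each replacement
changes the value at $\bt$ by at most $C2^{-l}\|\bt-\bt^*\|$. Hence
$\|(F_2\circ F_1)^k\bt-E^k\bt\|\leq\|\bt-\bt^*\|/4$ for a universal
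$l$, and we can take $W_G=(W_{G_1}^lW_{G_2}^l)^k$.
\end{proof}

At the top level $G=I$ there is no contraction left, and the
approximation errors have to be absorbed differently. This is where
the clock is used.

\begin{theorem}
\label{t:3}
Let $m$, $(\omega_i)_{i\in I}$, $\alpha_0$, and $\alpha$ be as in
Problem~\ref{prob:1}, and consider the autonomous method \eqref{e:alg}
without errors.
\begin{enumerate}
\item
\label{t:3i}
Suppose that $\alpha<\alpha^\dagger$. Then there exists a periodic
activation rule with singleton blocks, depending only on the weights,
$\alpha_0$, and $\alpha$, with the following property. For every
instance of Problem~\ref{prob:1} with $S\neq\varnothing$ and all
starting points, $(x_n)_{n\in\NN}$ converges weakly to a point in $S$.
\item
\label{t:3ii}
Suppose that $(2\alpha-1)\wmax\geq1$, which for $\alpha_0=0$ means
that $\alpha\geq\alpha^\dagger$. Then there exist a linear instance of
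Problem~\ref{prob:1} in $\RR$, with $T_0=\Id$ and $S=\{0\}$, and
starting points for which $(x_n)_{n\in\NN}$ fails to converge under
every activation rule.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:3i}: In Steps 1--3 we suppose that $\alpha_0=0$, so that
\eqref{e:stand} holds, and we use the iteration only through
\eqref{e:aut}. Split $I$ as in \eqref{e:bal}, and consider the rule of
Example~\ref{ex:2} with $W_1=W_{G_1}$ and $W_2=W_{G_2}$. The integer
$r$ will be fixed in Step~3, and the constants $C$ do not depend on
it. We write $o(X)$ for a term whose norm is at most $\varepsilon_rX$,
where $(\varepsilon_r)$ is universal and tends to $0$ as
$r\to+\infty$.

Let $x\in S$. Replace $T_i$ by $T_i(\cdot+x)-T_ix$, $t_{i,n}$ by
$t_{i,n}-T_ix$, and $x_n$ by $x_n-x$. This preserves \eqref{e:aut}, so
we may assume that $x=0$ and $T_i0=0$. Set $A_i=\Id-T_i$, fix a clock,
and set $z_n=\sum_{i\in I}\omega_ic_{i,n}t_{i,n}$. Lemma~\ref{l:1}
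with $f=1$, Proposition~\ref{p:1}\ref{p:1ii}, and \eqref{e:conic}
give
\begin{equation}
\label{e:z}
(\forall n\geq1)\quad z_n=z_{n-1}-p_nA_{i(n)}x_n\quad\text{and}\quad
2\alpha\scal{x_n}{A_{i(n)}x_n}\geq\|A_{i(n)}x_n\|^2.
\end{equation}

\emph{Step 1: Description of a phase.}
Consider a phase, with $a$, $b$, $h$, $G$, and $w$ as in
Example~\ref{ex:2}. Set $y=\overline{E_G\bt_a}$ and
\begin{equation}
g=\sum_{i\in G}\frac{\omega_i}{w}A_iy,\quad
\Gamma=\bigg(\sum_{i\in G}\frac{\omega_i}{w}\|A_iy\|^2\bigg)^{1/2},
\quad D=\max_{i,j\in I}\|t_{i,a}-t_{j,a}\|,\quad\Theta=\Gamma+D.
\end{equation}
The equation defining $y$ can be written as
\begin{equation}
\label{e:y}
y=\sum_{i\notin G}\frac{\omega_i}{1-w}t_{i,a}-\frac{w}{1-w}g.
\end{equation}
The sum in \eqref{e:y} and $z_a$ are convex combinations of the
components of $\bt_a$. By Example~\ref{ex:2}\ref{ex:2ii}, their
coefficients differ by $o(1)$. Hence
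\begin{equation}
\label{e:yz}
y-z_a=-\frac{w}{1-w}g+o(\Theta).
\end{equation}
For $i\in G$, the $i$th component of $E_G\bt_a$ is $y-A_iy$. Thus
\eqref{e:y} also shows that $\|\bt_a-E_G\bt_a\|\leq C\Theta$, and
\eqref{e:word} yields
$\|\bt_{a+jh}-E_G\bt_a\|\leq C2^{-j}\Theta$ for $0\leq j\leq r$. In
particular,
\begin{equation}
\label{e:end}
(\forall i\in G)\quad t_{i,b}=y-A_iy+o(\Theta).
\end{equation}
The length $h$ is universal, and the maps $(U_i)_{i\in G}$ are
$L$-Lipschitzian and fix $E_G\bt_a$. Therefore, for $0\leq j<r$,
\begin{equation}
\label{e:in}
a+jh<n\leq a+(j+1)h\quad\Rightarrow\quad\|x_n-y\|\leq C2^{-j}\Theta.
\end{equation}
Combining this with Example~\ref{ex:2}\ref{ex:2i}, we obtain
\begin{equation}
\label{e:conc}
\sum_{n=a+1}^bp_n\|x_n-y\|\leq C\Theta\sum_{j=0}^{r-1}w^{r-j-1}2^{-j}
=o(\Theta).
\end{equation}

\emph{Step 2: Decrease over a phase.}
It follows from \eqref{e:z} that
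\begin{multline}
\|z_b\|^2-\|z_a\|^2\leq
-\frac1\alpha\sum_{n=a+1}^bp_n\|A_{i(n)}x_n\|^2\\
+2\sum_{n=a+1}^bp_n\scal{x_n-z_a}{A_{i(n)}x_n}
+\bigg\|\sum_{n=a+1}^bp_nA_{i(n)}x_n\bigg\|^2.
\end{multline}
The operators $A_i$ are $2\alpha$-Lipschitzian, and the vectors
$A_{i(n)}x_n$ and $x_n-z_a$ have norm at most $C\Theta$. By
\eqref{e:conc}, replacing $x_n$ by $y$ changes the right-hand side by
$o(\Theta^2)$. Example~\ref{ex:2}\ref{ex:2iii} and \eqref{e:yz} then
give
\begin{equation}
\|z_b\|^2-\|z_a\|^2\leq-\frac{\Gamma^2}{\alpha(1-w)}
+\frac{1-2w}{(1-w)^2}\|g\|^2+o(\Theta^2).
\end{equation}
Now $\|g\|\leq\Gamma$. In addition, \eqref{e:bal} and \eqref{e:stand}
give $L(1-2w)<1$, that is, $\alpha(1-2w)<1-w$. Thus there exists a
universal $\delta>0$ such that
\begin{equation}
\label{e:dec}
\|z_b\|^2-\|z_a\|^2\leq-\delta\Gamma^2+o(\Theta^2).
\end{equation}

\emph{Step 3: Summation.}
Index the phases, and the quantities attached to them, by $k\in\NN$.
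By \eqref{e:end}, the components updated in phase $k$ end up within
$C\Gamma_k+o(\Theta_k)$ of $y_k$. They are not modified in phase
$k+1$, so \eqref{e:y} gives
$\|y_{k+1}-y_k\|\leq C(\Gamma_k+\Gamma_{k+1})+o(\Theta_k)$. Applying
\eqref{e:end} to phase $k+1$, we get
\begin{equation}
D_{k+2}\leq C(\Gamma_k+\Gamma_{k+1})+o(\Theta_k+\Theta_{k+1}).
\end{equation}
For $r$ large, this implies that
$D_{k+2}^2\leq C(\Gamma_k^2+\Gamma_{k+1}^2)+(D_k^2+D_{k+1}^2)/4$.
Summing over $k$, we obtain
\begin{equation}
\label{e:sum}
(\forall N\in\NN)\quad\sum_{k=0}^N\Theta_k^2\leq
C\bigg(D_0^2+D_1^2+\sum_{k=0}^N\Gamma_k^2\bigg).
\end{equation}
In view of \eqref{e:dec} and \eqref{e:sum}, we can fix a universal $r$
such that
\[
(\forall N\in\NN)\quad
\frac\delta2\sum_{k=0}^N\Gamma_k^2\leq
\|z_{a_0}\|^2+\frac\delta2\big(D_0^2+D_1^2\big).
\]
Then $\sum_{k\in\NN}\Theta_k^2<+\infty$, and \eqref{e:dec} shows that
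$(\|z_{a_k}\|)_{k\in\NN}$ converges.

If $n$ is in phase $k$, then $\|x_n-z_{a_k}\|\leq C\Theta_k$ and
$\|A_{i(n)}x_n\|\leq C\Theta_k$. By \eqref{e:z}, also
$\|z_{a_{k+1}}-z_{a_k}\|\leq C\Theta_k$. Hence $(\|x_n\|)$ converges,
$x_{n+1}-x_n\to0$, and $A_{i(n)}x_n\to0$. As the rule is periodic and
the operators are Lipschitzian, $A_ix_n\to0$ for every $i\in I$. In
the original variables, we have proved that, for every $x\in S$,
\begin{equation}
\label{e:fin}
(\|x_n-x\|)_{n\in\NN}\;\text{converges}\quad\text{and}\quad
(\forall i\in I)\quad x_n-T_ix_n\to x-T_ix.
\end{equation}
In particular, $x_n-\sum_{i\in I}\omega_iT_ix_n\to0$. Weak convergence
to a point in $S$ follows from the demiclosedness principle and
Opial's lemma, as in Theorem~\ref{t:2}\ref{t:2iv}.

\emph{Step 4: The case $\alpha_0>0$.}
The condition $\alpha<\alpha^\dagger$ means that
$1/q-\kappa>(1+\wmax)/(1-\wmax)$. Set $\tau=1/(1/q-\kappa)$ and
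$\alpha'=1/(1-\tau)$. Then $\alpha'>1$ and $(2\alpha'-1)\wmax<1$. By
Lemma~\ref{l:2}\ref{l:2i}, the operators $T_i'=T_i\circ T_0$ are
$\alpha'$-conic. Moreover, $\sum_{i\in I}\omega_iT_i'$ fixes
$\sum_{i\in I}\omega_iT_ix$ for every $x\in S$.

Use the rule constructed above for $\alpha'$ and, for $n\geq1$, set
$x_n'=\overline\bt_{n-1}$, so that $x_n=T_0x_n'$. Then
$(x_n',\bt_n)$ satisfies \eqref{e:aut} for the operators
$(T_i')_{i\in I}$. Hence $(x_n')$ converges weakly to a fixed point
$x'$ of $\sum_{i\in I}\omega_iT_i'$, and \eqref{e:fin} gives
$(x_n'-x')-(T_1'x_n'-T_1'x')\to0$. By Lemma~\ref{l:2}\ref{l:2ii},
$(x_n-T_0x')-(x_n'-x')\to0$. Thus $(x_n)$ converges weakly to
$T_0x'$, which lies in $S$.

\ref{t:3ii}: Take $j$ such that $\omega_j=\wmax$. Set
$T_j=-\Id/\omega_j$, and $T_i=0$ for $i\in I\smallsetminus\{j\}$.
These operators are $\alpha$-conic, since $1/\omega_j\leq2\alpha-1$.
Start from $x_0=1$, $t_{j,-1}=1/\omega_j$, and $t_{i,-1}=0$ for
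$i\neq j$. Then $x_{n+1}=-x_n$ if $j\in I_n$, and $x_{n+1}=x_n$
otherwise.
\end{proof}

\begin{remark}
If $I$ splits into two groups of weight $1/2$, then for either group
$G$ the map $v\mapsto2\Phi_G(v/2)$ is the reflected resolvent of
$\Id-T_G$. Alternating $E_{G_1}$ and $E_{G_2}$ is then exactly the
Peaceman--Rachford method \cite{Lion79}. The rule of
Theorem~\ref{t:3} approximates its resolvents by nested loops of fixed
lengths, which is why its period is long.
\end{remark}

\section{Applications}
\label{sec:5}

We translate the above limits into the parameters of two methods of
\cite[Section~4]{Comb21}. The weights are equal and there are no
errors. Recall that the class of $\alpha$-conic operators grows with
$\alpha$, so the convergence results also cover operators with
constants at most $1$.

\subsection{Over-relaxed projections onto outer approximations}

Varying operators arise naturally when a constraint set is replaced at
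each iteration by a simpler superset, such as a half-space. The usual
bound on the relaxation parameter of such projections is $2$.

\begin{corollary}
\label{c:1}
Let $(C_i)_{i\in I}$ be closed convex subsets of $\HH$ with nonempty
intersection $Z$, and let $\lambda>0$. For every $n\in\NN$ and every
$i\in I_n$, let $C_{i,n}$ be a closed convex superset of $C_i$. Run
\eqref{e:alg} with $\omega_i\equiv1/m$, no errors, $T_{0,n}=\Id$, and
$T_{i,n}=\Id+\lambda(\proj_{C_{i,n}}-\Id)$.
\begin{enumerate}
\item
\label{c:1i}
If $\lambda\leq3(m+1)/(m+2)$ and the rule is cyclic, then $(x_n)$ is
bounded and $x_n-\proj_{C_{i(n),n}}x_n\to0$. If its weak sequential
cluster points lie in $Z$, it converges weakly to a point in $Z$.
\item
\label{c:1ii}
If $\lambda>3(m+1)/(m+2)$, $\HH=\RR^2$, and $C_i\equiv\{0\}$, then for
every activation rule there are sets $C_{i,n}$, each a half-plane or
the whole plane, and starting points for which $(x_n)$ is unbounded.
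\end{enumerate}
\end{corollary}
\begin{proof}
The operators $T_{i,n}$ and $T_i=\Id+\lambda(\proj_{C_i}-\Id)$ are
$(\lambda/2)$-conic. With $T_0=\Id$, we have $S=Z$
\cite[Proposition~4.47]{Livre1} and $2\alpha^\star=3(m+1)/(m+2)$.

\ref{c:1i}: Apply Theorem~\ref{t:2} with $\alpha=\alpha^\star$.

\ref{c:1ii}: Take the orbit of Theorem~\ref{t:1} for $\alpha_0=0$ and
$\alpha=\lambda/2$. For $i\in I_n$, set
$y=x_n+(t_{i,n}-x_n)/\lambda$ and
$C_{i,n}=\{v\in\RR^2\mid\scal{v-y}{x_n-y}\leq0\}$. Then
$\proj_{C_{i,n}}x_n=y$, and $0\in C_{i,n}$ by the second inequality in
\eqref{e:conic}. These sets reproduce the orbit.
\end{proof}

\subsection{Forward-backward splitting with long steps}

For equal weights and a common cocoercivity constant, the next result
enlarges the range $0<\gamma<2\beta$ of
\cite[Proposition~4.9]{Comb21} under suitable rules.

\begin{corollary}
\label{c:2}
Let $A_0\colon\HH\to2^{\HH}$ be maximally monotone, let $\beta>0$, and
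let $(A_i)_{i\in I}$ be $\beta$-cocoercive operators on $\HH$. Suppose
that the set $Z$ of zeros of $A_0+m^{-1}\sum_{i\in I}A_i$ is nonempty.
Given $\gamma>0$, run the autonomous method \eqref{e:alg} with
$\omega_i\equiv1/m$, no errors, $T_0=(\Id+\gamma A_0)^{-1}$, and
$T_i=\Id-\gamma A_i$. Then $(x_n)$ converges weakly to a point in $Z$
in each of the following cases:
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c}
&general $A_0$&$A_0=0$\\\hline
cyclic rule&$\gamma\leq\dfrac{4(2m+1)}{3(m+1)}\beta$&
$\gamma\leq\dfrac{3(m+1)}{m+2}\beta$\\
rule of Theorem~\ref{t:3}&$\gamma<\dfrac{4m}{m+1}\beta$&
$\gamma<(m+1)\beta$
\end{tabular}
\end{center}
The bounds in the first row cannot be enlarged for the cyclic rule.
If $\gamma\geq(m+1)\beta$, no activation rule guarantees convergence,
even when $A_0=0$.
\end{corollary}
\begin{proof}
We have $S=Z$ \cite[Proposition~26.1(iv)(a)]{Livre1}, and the
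operators $(T_i)_{i\in I}$ are $(\gamma/(2\beta))$-conic by
\eqref{e:conic}. We can take $\kappa=1$ in general, and $\kappa=0$ if
$A_0=0$. The two rows list the corresponding values of
$2\beta\alpha^\star$ and $2\beta\alpha^\dagger$, so convergence
follows from Theorem~\ref{t:2}\ref{t:2iv} and
Theorem~\ref{t:3}\ref{t:3i}. Conversely, every firmly nonexpansive
operator on $\HH$ is the resolvent of a maximally monotone operator
\cite[Corollary~23.9]{Livre1}, and every $(\gamma/(2\beta))$-conic
operator is of the form $\Id-\gamma A$ with $A$ $\beta$-cocoercive.
The last two claims therefore follow from
Remark~\ref{r:1}\ref{r:1ii} and Theorem~\ref{t:3}\ref{t:3ii}.
\end{proof}

For a general $A_0$, we do not know whether the best value of
$\gamma/\beta$ over all activation rules remains bounded as
$m\to+\infty$.

\end{document}
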